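\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\COR}{\mathrm{COR}}

\title{\textbf{Exponential Lower Bounds for\\ Barriers with Negative Curvature\\ in Extended Formulations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Long-step interior-point methods rely on self-concordant barriers with \emph{negative curvature}. We prove that this property can have an exponential price, which cannot be avoided by adding variables or by approximating the feasible set. For a fixed cone of nonnegative polynomials, and for its dual, every $\eps$-accurate extended formulation with such a barrier has barrier parameter at least $\eps^{-c}$. For the correlation polytope on $N$ Boolean variables, every exact formulation has parameter at least $2^{cN/\ln N}$, while $2^N$ is sufficient. The auxiliary cone may have any dimension, and it need not be algebraic. Thus the bounds cover linear, semidefinite and hyperbolic programming at once. The main step is valid for all logarithmically homogeneous self-concordant barriers: if the parameter is small, then the auxiliary cone has a linear \emph{section} close to the cone of nonnegative trigonometric polynomials of degree two. In the opposite direction, every convex body in $\R^n$ has an $\eps$-approximation with a negatively curved barrier whose parameter is polynomial in $n/\eps$.
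\end{abstract}

\section{Introduction}\label{sc-Intro}

\noindent{\bf Motivation.}
Self-concordance controls the Hessian of a barrier inside the Dikin ellipsoid. Negative curvature extends this control up to the boundary of the cone. The property holds for self-scaled barriers \cite{NTodd} and hyperbolic barriers \cite{Guler}, where it underlies the long-step methods. Nesterov and Tun\c{c}el \cite{NT} took it as an axiom and used it to obtain local superlinear convergence. It has also been used to bound primal-dual scalings \cite{DTV}.

Every regular cone in $\R^n$ has a self-concordant barrier with parameter $O(n)$ \cite{NN}. The paper \cite{NT} ends by asking whether negative curvature is universal too. For the design of algorithms, it is natural to allow two more freedoms. First, we may add variables. For example, the cone of nonnegative univariate polynomials is a projection of a semidefinite cone. Second, we may make a small error $\eps$, provided that its cost is polynomial in $\ln(1/\eps)$, as in the polyhedral approximation of the Lorentz cone \cite{BN}. Suppose that every cone had such a reformulation, with a negatively curved barrier of parameter polynomial in $n$ and $\ln(1/\eps)$. Then the long-step theory would give polynomial iteration bounds for all of conic optimization.

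We show that this is impossible, already for the multivariate versions of the example studied in \cite{NT}. For fixed cones of nonnegative polynomials and of moments, the parameter must grow as a power of $1/\eps$. For the correlation polytope it must be at least $2^{cN/\ln N}$. We bound only the barrier parameter. The number of added variables is unrestricted, and the barrier need not be computable.

The closest earlier results concern narrower classes of cones. Building on the factorization method of Yannakakis \cite{Yan}, Fiorini et al.\ \cite{FMPTW} proved that linear formulations of the correlation polytope have size $2^{\Omega(N)}$. Lee, Raghavendra and Steurer \cite{LRS} obtained the bound $2^{\Omega(N^{2/13})}$ for semidefinite formulations. Scheiderer \cite{Sch} proved that cones of nonnegative polynomials have no exact semidefinite formulation outside Hilbert's cases. These results do not cover hyperbolicity cones, some of which have no semidefinite formulation \cite{OAI}. Saunderson \cite{Sau} gave obstructions which do apply to hyperbolicity cones. They count faces in a chain, so the resulting degree bounds are limited by the dimension of the represented set. We know of no earlier superpolynomial bound for formulations over general cones with negative curvature. Our bound contains a semidefinite bound larger than that of \cite{LRS}, but we claim no priority for this special case.

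The difficulty is that a general cone offers no eigenvalues, no degree and no semialgebraic selection. Moreover, the class is very flexible: inverse-polynomial accuracy can always be reached with a polynomial parameter (Theorem \ref{th-Upper}). We proceed in two steps. First, we prove a lower bound for one five-dimensional cone, with \emph{no} added variables. Then we show that this cone appears as an approximate section of every cheap formulation of our examples.

The second step borrows three ideas. The normalization of the factors is a barrier version of the rescaling in \cite{BDP}. The smoothness of integrals over parallel planes goes back to Falconer \cite{Fal}, and averaging plays a similar role in Razborov's communication bound \cite{Raz}. The passage from a smooth family of lifted points to a Taylor form follows Scheiderer \cite{Sch}; see also \cite{OAI}.

\vspace{1ex}\noindent{\bf Contents.}
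Section \ref{sc-Main} states the results. In Section \ref{sc-Trig} we bound the parameter of a cone which has a section close to the nonnegative trigonometric polynomials. This is the only place in the lower bounds where negative curvature is used. Section \ref{sc-Forms} introduces a nonnegative polynomial $\Phi$. In Section \ref{sc-Smooth} we make an arbitrary factorization of $\Phi$ smooth, and in Section \ref{sc-Sec} we extract the required section from it. The lower bounds are completed in Section \ref{sc-Proofs}, and the upper bound is proved in Section \ref{sc-Upper}. Section \ref{sc-Disc} describes what remains open.

\vspace{1ex}\noindent{\bf Notation and generalities.}
Let $\E$ be a finite-dimensional real space with dual $\E^*$. A cone $K\subset\E$ is \emph{regular} if it is closed, convex, pointed and has nonempty interior. Its dual cone is $K^*$, and $x\preceq_K x'$ means $x'-x\in K$. Standard Euclidean norms are denoted by $|\cdot|$. The letter $C$ stands for a positive absolute constant, which may change from line to line. It never depends on $K$, on the barrier, or on $\dim\E$. Unless stated otherwise, the same holds for $O(\cdot)$.

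A \emph{$\nu$-normal barrier} for $K$ is a convex function $F\in C^3(\inter K)$ which tends to $+\infty$ at the boundary and satisfies
\[
F(tx)=F(x)-\nu\ln t,\qquad |\nabla^3F(x)[h,h,h]|\le 2\|h\|_x^3,
\]
where $\|h\|_x=\la\nabla^2F(x)h,h\ra^{1/2}$. We use the following standard facts (see \cite{NN} or \cite[Section 1]{NT}). For $x\in\inter K$, $t>0$, $h\in\E$ and $u\in K$,
\begin{gather}
\la-\nabla F(x),x\ra=\nu,\qquad \nabla F(tx)=t^{-1}\nabla F(x),\label{eq-Hom}\\
\pm h\preceq_K\|h\|_x\,x,\label{eq-Dikin}\\
\|u\|_x\le\la-\nabla F(x),u\ra.\label{eq-Rec}
\end{gather}
In particular, $-\nabla F(x)\in K^*$. Combining (\ref{eq-Dikin}) and (\ref{eq-Rec}), we get
\begin{equation}\label{eq-Dom}
\la s,u\ra\le\la s,x\ra\,\la-\nabla F(x),u\ra,\qquad s\in K^*,\ u\in K.
\end{equation}

The barrier has \emph{negative curvature} if
\begin{equation}\label{eq-NC}
\nabla^3F(x)[h,h,u]\le0,\qquad x\in\inter K,\ h\in\E,\ u\in K.
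\end{equation}
We need one consequence of this condition, proved in \cite[Section 6]{NT}:
\begin{equation}\label{eq-Mon}
\la-\nabla F(x+v),u\ra\le\la-\nabla F(x),u\ra,\qquad x\in\inter K,\ u,v\in K.
\end{equation}
For completeness, here is a proof. The function $t\mapsto\la-\nabla F(x+tv),u\ra$ is convex on $[0,\infty)$ by (\ref{eq-NC}). It is at most $\nu\|u\|_x$, since $u\preceq_K\|u\|_x(x+tv)$. Hence it is nonincreasing.

\section{Extended formulations and main results}\label{sc-Main}

\begin{definition}
A convex cone $\CC$ has a \emph{lift} over a regular cone $K\subset\E$ if $\CC=\pi(K\cap\LL)$ for a linear map $\pi$ and a linear subspace $\LL\subseteq\E$. We denote by $\nu_-(\CC)$ the infimum of all $\nu$ such that $\CC$ has a lift over a cone admitting a $\nu$-normal barrier with negative curvature.
\end{definition}

The subspace $\LL$ need not meet $\inter K$. The number $\nu_-(\CC)$ is at most the number of inequalities in any linear formulation of $\CC$. It is also at most the matrix size in any semidefinite formulation, and the degree of the polynomial in any hyperbolic formulation \cite{Guler}.

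Two convex cones in a Euclidean space are \emph{$\eps$-close} if for every unit vector of either cone there is a point of the other cone at distance at most $\eps$. For even $d$, let $P_{n,d}$ be the cone of nonnegative polynomials on $\R^n$ of degree at most $d$. Let $M_{n,d}=P_{n,d}^*$ be the moment cone.

\begin{theorem}\label{th-Fixed}
There is an absolute constant $c>0$ with the following property. Let $\CC=M_{n,d}$ with $n\ge33$, $d\ge6$, or $\CC=P_{n,d}$ with $n\ge300$, $d\ge14$. Then, for all sufficiently small $\eps>0$, every convex cone $\CC'$ which is $\eps$-close to $\CC$ satisfies
\[
\nu_-(\CC')\ge\eps^{-c}.
\]
\end{theorem}

The method of \cite{NT} needs negative curvature on only one side of the primal-dual pair. This is why we treat a cone and its dual together.

Our second example is the cone over the correlation polytope,
\[
\COR_N=\operatorname{cone}\left\{\binom{1}{\xi}\binom{1}{\xi}^{T}:\ \xi\in\{0,1\}^N\right\},
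\]
considered in its linear span. Its dual consists of the nonnegative functions on $\{0,1\}^N$ of degree at most two.

\begin{theorem}\label{th-Cor}
There is an absolute constant $c>0$ such that, for all large $N$, both $\CC=\COR_N$ and $\CC=\COR_N^*$ satisfy
\[
2^{cN/\ln N}\le\nu_-(\CC)\le2^N.
\]
\end{theorem}

Both cones have ordinary barriers with parameter $O(N^2)$. A formulation of a polytope by an affine section of $K$ gives a lift of the cone over this polytope over $K\times\R_+$. Hence the lower bound also holds for the correlation polytope itself, and for the isomorphic cut polytope.

Finally, the power law in Theorem \ref{th-Fixed} is the right type of growth. In the next statement $B$ is the unit ball of $\R^n$. By John's theorem, every convex body satisfies the hypothesis after an affine change of variables.

\begin{theorem}\label{th-Upper}
Let $\Omega$ be a convex body with $B\subseteq\Omega\subseteq nB$, and let $\eps\in(0,1)$. There is a convex body $\Omega'$ with $(1-\eps)\Omega\subseteq\Omega'\subseteq\Omega$ such that the cone over $\Omega'$ has a normal barrier with negative curvature and parameter at most $(2n/\eps)^C$.
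\end{theorem}

\section{A lower bound without extra variables}\label{sc-Trig}

Let $\T$ be the five-dimensional space of real trigonometric polynomials of degree at most two, and let $\T_+$ be the cone of the nonnegative ones. For $q\in\T$ we write $|q|_\infty$ for the uniform norm and $\bar q$ for the mean value. The shift of $q$ by an angle $y$ is $q^y(\theta)=q(\theta-y)$.

\begin{definition}\label{def-Sec}
The cone $K$ \emph{contains $\T_+$ with accuracy $\delta$} if there are a linear map $J:\T\to\E$ with $J(\inter\T_+)\subseteq\inter K$ and functionals $s_y\in K^*$, $y\in[0,2\pi)$, such that
\begin{equation}\label{eq-Sec}
|\la s_y,Jq\ra-q(y)|\le\delta\,|q|_\infty,\qquad q\in\T,\ y\in[0,2\pi).
\end{equation}
\end{definition}

In this situation the cone $J^{-1}(K)$ contains $\T_+$, and all its elements satisfy $q\ge-\delta|q|_\infty$. Define $\gamma>0$ by $4^{-\gamma}=1-\frac1{1623}$.

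\begin{theorem}\label{th-Trig}
Let $K$ contain $\T_+$ with accuracy $\delta\in(0,\frac12]$. Then every $\nu$-normal barrier $F$ for $K$ with negative curvature has $\nu\ge\frac1{13}\delta^{-\gamma}$.
\end{theorem}

\begin{proof}
We average the gradient of $F$ over all shifts. For $q\in\inter\T_+$, define a linear functional on $\T$ by
\[
\sigma_q(u)=\frac1{2\pi}\int_0^{2\pi}\la-\nabla F(Jq^y),Ju^y\ra\,dy.
\]
It is nonnegative on $\T_+$, and it satisfies $\sigma_q(q)=\nu$ and $\sigma_{q^y}(u^y)=\sigma_q(u)$. By (\ref{eq-Hom}) and (\ref{eq-Mon}), for $q,q'\in\inter\T_+$ and $\alpha>0$,
\begin{equation}\label{eq-SMon}
q\le\alpha q'\quad\Longrightarrow\quad\sigma_{q'}(u)\le\alpha\,\sigma_q(u)\ \text{ for all }u\in\T_+.
\end{equation}
Put $r(\theta)=1-\cos\theta$. For $t\in(0,1]$, denote
\[
q_t=r^2+t^2,\qquad\sigma_t=\sigma_{q_t},\qquad m(t)=t^2\sigma_t(1),\qquad k(t)=t\,\sigma_t(r).
\]
We show that $m(t)/\nu$ decays as a power of $t$, while $m(t)$ cannot be small for $t^2\ge\delta$.

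First we compare $m$ and $k$. Choose $y$ with $r(y)=t$. The function $\sqrt{r(\theta)}=\sqrt2\,|\sin(\theta/2)|$ is even and subadditive. Therefore
\[
r^y\le2r+2t,\qquad t\le2r+2r^y.
\]
The first inequality gives $q_t^y\le9q_t$. By (\ref{eq-SMon}), $\sigma_t(r^y)\le9\sigma_{q_t^y}(r^y)=9\sigma_t(r)$. Applying $\sigma_t$ to the second inequality, we obtain
\begin{equation}\label{eq-Spread}
m(t)\le20\,k(t).
\end{equation}

Next, let $t\le\frac12$. By (\ref{eq-SMon}), the functional $\omega=\sigma_t-\sigma_{2t}$ is nonnegative on $\T_+$. This cone contains $(\alpha+\beta r)^2$ for all real $\alpha,\beta$, so $\omega(r)^2\le\omega(1)\,\omega(r^2)$. We have $\omega(1)\le m(t)/t^2$. Since $\sigma_t(r^2)=\nu-m(t)$, we also have
\[
\omega(r^2)=\Delta,\qquad\text{where }\Delta=m(2t)-m(t).
\]
Consequently,
\[
k(t)-\tfrac12k(2t)=t\,\omega(r)\le\sqrt{m(t)\Delta}\stackrel{(\ref{eq-Spread})}{\le}\sqrt{20k(t)\Delta}\le\tfrac14k(t)+20\Delta.
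\]
Thus $k(t)\le\frac23k(2t)+27\Delta$. Consider the potential $V=k+27m$. By (\ref{eq-Spread}), $V\le541k$, and we conclude that
\[
V(t)\le V(2t)-\tfrac13k(2t)\le4^{-\gamma}V(2t).
\]
Since $1\le q_1$ and $r\le q_1$, we have $V(1)\le28\nu$. Hence
\begin{equation}\label{eq-Decay}
27\,m(t)\le28\,\nu\,t^{2\gamma},\qquad t=2^{-j},\ j=0,1,\dots
\end{equation}

Choose such a $t$ with $\delta\le t^2<4\delta$. By (\ref{eq-Sec}), for every $y$,
\[
\la s_y,J1\ra\ge\tfrac12,\qquad\la s_y,Jq_t^y\ra\le t^2+5\delta\le6t^2.
\]
Now (\ref{eq-Dom}) gives $m(t)\ge\frac1{12}$. By (\ref{eq-Decay}), $\nu\ge\frac{27}{336}(4\delta)^{-\gamma}\ge\frac1{13}\delta^{-\gamma}$.
\end{proof}

Theorem \ref{th-Trig} alone says nothing about lifts, because $\T_+$ is a projection of the cone $\Sym^3_+$ of positive semidefinite $3\times3$ matrices. Indeed, put
\[
\phi(y)=(1,\cos y,\sin y)^T,\qquad\Lambda=\operatorname{diag}(1,-1,-1).
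\]
The map $\Gamma\mapsto\phi^T\Gamma\phi$ sends $\Sym^3$ onto $\T$, and its kernel is spanned by $\Lambda$. By the Fej\'er--Riesz theorem, every element of $\T_+$ is a sum of two squares of trigonometric polynomials of degree at most one. So the image of $\Sym^3_+$ is $\T_+$, and one extra variable removes the obstruction. We now build a larger problem in which no cheap formulation can keep track of this variable.

\section{A family of nonnegative forms}\label{sc-Forms}

Let $W$ be the set of the $32$ points $w=(w_0,\dots,w_5)\in\R^6$ with $w_0=1$ and $w_1,\dots,w_5\in\{-1,1\}$. Put $\chi(w)=w_1w_2w_3w_4w_5$. A function $g$ on $W$ is the restriction of a quartic form if and only if
\begin{equation}\label{eq-Cube}
\sum_{w\in W}\chi(w)g(w)=0.
\end{equation}
Indeed, every quartic monomial misses one of the variables $w_1,\dots,w_5$, so it satisfies (\ref{eq-Cube}). Conversely, (\ref{eq-Cube}) says that the multilinear expansion of $g$ has degree at most four, and we can homogenize it by $w_0$.

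For $j=1,\dots,5$, denote $y_j=2\pi j/5$, $\phi_j=\phi(y_j)$, and
\[
\ell_j(y)=\tfrac15\bigl(1+2\cos(y-y_j)+2\cos2(y-y_j)\bigr).
\]
This is the Lagrange basis of $\T$ for the nodes $y_j$, and $|\ell_j|\le1$. In particular,
\begin{equation}\label{eq-Lagr}
\phi(y)\phi(y)^T=\sum_{j=1}^5\ell_j(y)\phi_j\phi_j^T.
\end{equation}
Fix distinct points $w^*,w^{+1},\dots,w^{+5}\in W$ with $\chi=1$, and distinct points $w^{-1},\dots,w^{-5}\in W$ with $\chi=-1$. Define
\[
Q_y(w^*)=\phi(y)\phi(y)^T,\qquad Q_y(w^{+j})=\phi_j\phi_j^T,\qquad Q_y(w^{-j})=(1+\ell_j(y))\phi_j\phi_j^T,
\]
and $Q_y(w)=0$ at the other points of $W$. All these matrices are positive semidefinite. By (\ref{eq-Lagr}), they satisfy (\ref{eq-Cube}). Hence $Q_y$ extends to a quartic form on $\R^6$ with values in $\Sym^3$, whose coefficients, as functions of $y$, belong to $\T$.

For $v\in\R^3$, $w\in\R^6$ and $\tau\ge0$, consider the sextic form in nine variables
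\begin{equation}\label{eq-f}
f_{y,\tau}(v,w)=\tau\,v^TQ_y(w)v+|v|^2\bigl(\tau^2|w|^4+C_0R(w)\bigr),\qquad R(w)=\sum_{i=1}^5(w_i^2-w_0^2)^2.
\end{equation}

\begin{lemma}\label{lm-Pos}
For a suitable absolute constant $C_0$, all forms $f_{y,\tau}$ are nonnegative.
\end{lemma}

\begin{proof}
We may assume that $|v|=|w|=1$. Let $\hat w_0=w_0$, and for $i\ge1$ let $\hat w_i=\pm|w_0|$ with $\hat w_iw_i\ge0$. Then $\hat w$ is a multiple of a point of $W$, so $Q_y(\hat w)\succeq0$.

We claim that $|w-\hat w|\le C\sqrt{R(w)}$. If $w_0^2\ge\frac1{12}$, this follows from $|w_i-\hat w_i|\le|w_i^2-w_0^2|/|w_0|$. Otherwise $\sum_{i\ge1}(w_i^2-w_0^2)=1-6w_0^2>\frac12$. Then $R(w)\ge\frac1{20}$, and the claim is clear.

The forms $Q_y$ are Lipschitz on bounded sets, uniformly in $y$. Therefore
\[
\tau\,v^TQ_y(w)v\ge-C\tau\sqrt{R(w)}\ge-\tau^2-\tfrac14C^2R(w).\qedhere
\]
\end{proof}

We fix such a $C_0$, and we let the nine variables be arbitrary linear functions of $x\in\R^{33}$. Let $z=(z_0,z_1,z_2,G)\in\R^{300}$, where $G$ is a $9\times33$ matrix. Define
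\begin{equation}\label{eq-Phi}
\Phi(x,z)=|\zeta|^4f_{y,z_0^2}(Gx),\qquad\zeta=z_1+iz_2,\quad y=2\arg\zeta.
\end{equation}
Since $|\zeta|^4e^{ijy}=\zeta^{2+j}\bar\zeta^{2-j}$ for $|j|\le2$, the function $\Phi$ is a nonnegative polynomial. Its degree is $6$ in $x$ and at most $14$ in $z$.

The next notion is an approximate version of the factorizations in \cite{Yan,GPT}.

\begin{definition}
An \emph{$\eps$-factorization} of $\Phi$ over $K$ is a pair of Borel maps $a:[-1,1]^{33}\to K$ and $s:[-1,1]^{300}\to K^*$, each taking finitely many values, such that
\[
|\la s(z),a(x)\ra-\Phi(x,z)|\le\eps\qquad\text{for all }x,z.
\]
\end{definition}

\section{Smoothing the factorization}\label{sc-Smooth}

In this section and the next one, $F$ is an \emph{arbitrary} $\nu$-normal barrier for $K$, and $(a,s)$ is an $\eps$-factorization of $\Phi$ over $K$ with $\eps\le1$. Let us add to $a$ a small fixed vector from $\inter K$. Since $s$ takes finitely many values, we can keep the error below $2\eps$. Now all values of $a$ lie in $\inter K$.

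\begin{lemma}\label{lm-Center}
There is $e\in\inter K$ such that $\|a(x)\|_e\le\nu$ and $\la s(z),e\ra\le C$ for all $x,z$.
\end{lemma}

\begin{proof}
Let $e$ minimize $F$ on the convex hull of the values of $a$. Then $\la\nabla F(e),a(x)-e\ra\ge0$, and the first bound follows from (\ref{eq-Rec}) and (\ref{eq-Hom}). The second one holds because $\Phi$ is bounded on the product of the two cubes.
\end{proof}

From now on we write $\|\cdot\|$ for $\|\cdot\|_e$. By (\ref{eq-Dikin}),
\begin{equation}\label{eq-Norm}
\pm h\preceq_K\|h\|\,e,\qquad|\la s(z),h\ra|\le C\|h\|,\qquad h\in\E.
\end{equation}
This norm is Euclidean, so Plancherel's identity for $\E$-valued functions holds with a constant independent of $\dim\E$. This is why the number of added variables plays no role.

\begin{lemma}\label{lm-Smooth}
There are a map $X:\R^9\to K$ of class $C^7$ and functionals $s_{y,\tau}$, chosen among the values of $s$, such that
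\begin{gather}
\|\partial^\alpha X(p)\|\le C\nu,\qquad|\alpha|\le7,\ p\in\R^9,\label{eq-Der}\\
\bigl|\la s_{y,\tau},X(p)\ra-(1-|p|^2)^{12}f_{y,\tau}(p)\bigr|\le2\eps,\qquad|p|\le1,\label{eq-Val}
\end{gather}
for all angles $y$ and all $\tau\in(0,1]$.
\end{lemma}

\begin{proof}
Set $a(x)=0$ for $|x|>1$. Let $\omega_{24}$ be the volume of the unit ball in $\R^{24}$. For an orthogonal $33\times33$ matrix $U$, define
\[
X_U(p)=\frac1{\omega_{24}}\int_{\R^{24}}a\bigl(U^T(p,p')\bigr)\,dp'\in K,\qquad p\in\R^9.
\]
The Fourier transforms are related by $\hat X_U(\theta)=\omega_{24}^{-1}\,\hat a(U^T(\theta,0))$. In particular, $\|\hat X_U(\theta)\|\le C\nu$.

If $U$ is distributed according to the Haar measure, then $U^T(\theta,0)$ is uniform on the sphere of radius $|\theta|$ in $\R^{33}$. Using polar coordinates in $\R^9$ and in $\R^{33}$, and then Plancherel's identity, we get
\[
\int\!\!\int_{\R^9}\|\hat X_U(\theta)\|^2|\theta|^{24}\,d\theta\,dU=C\int_{\R^{33}}\|\hat a\|^2\le C\nu^2.
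\]
Fix $U$ for which the inner integral is at most $C\nu^2$. By the Cauchy--Schwarz inequality,
\[
\int_{|\theta|\ge1}|\theta|^7\|\hat X_U(\theta)\|\,d\theta\le C\nu\Bigl(\int_{|\theta|\ge1}|\theta|^{-10}d\theta\Bigr)^{1/2}\le C\nu,
\]
since the integration is over $\R^9$. By Fourier inversion, $X_U$ coincides almost everywhere with a map $X$ of class $C^7$ satisfying (\ref{eq-Der}). As $K$ is closed, $X$ takes its values in $K$.

Let $G$ consist of the first nine rows of $U$. Put $z=(\sqrt\tau,\cos\frac y2,\sin\frac y2,G)\in[-1,1]^{300}$ and $s_{y,\tau}=s(z)$. For $x=U^T(p,p')$ we have $\Phi(x,z)=f_{y,\tau}(p)$. The set of all $p'$ with $|x|\le1$ has volume $\omega_{24}(1-|p|^2)^{12}$. So (\ref{eq-Val}) holds for $X_U$, and by continuity it holds for $X$.
\end{proof}

\section{From factorizations to sections}\label{sc-Sec}

\begin{theorem}\label{th-Sec}
Let $\tau\in(0,1)$. Suppose that $K$ has a $\nu$-normal barrier with $\nu\le1/\tau$, and that $\Phi$ has a $\tau^{66}$-factorization over $K$. Then $K$ contains $\T_+$ with accuracy $C\sqrt\tau$.
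\end{theorem}

We keep these hypotheses until the end of the section. We take $e$ and $X$ from Section \ref{sc-Smooth}, with $\eps=\tau^{66}$, and we abbreviate $f_y=f_{y,\tau}$, $s_y=s_{y,\tau}$. Each of the next three lemmas removes some unwanted terms by adding a vector from $K$. These vectors may have a very large norm. What matters is that they do not depend on $y$ and that all functionals $s_y$ are small on them.

Let $T=X_0+\dots+X_6$ be the Taylor polynomial of $X$ at the origin, where $X_j$ is homogeneous of degree $j$. By (\ref{eq-Der}),
\begin{equation}\label{eq-Taylor}
\|X(p)-T(p)\|\le C\tau^{-1}|p|^7.
\end{equation}

\begin{lemma}\label{lm-Lead}
There is $b_1\in K$ such that, for all $|p|\le3$ and all $y$,
\[
X_6(p)+b_1\in K,\qquad\la s_y,b_1\ra\le C\tau^5,\qquad|\la s_y,X_6(p)\ra-f_y(p)|\le C\tau^5.
\]
\end{lemma}

\begin{proof}
Fix finitely many points $p_i$ in the unit ball of $\R^9$ such that a polynomial $g$ of degree at most six is determined by its values at these points. Then the homogeneous components of $g$ are
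\begin{equation}\label{eq-Interp}
g_j(p)=\sum_i\lambda_{ji}(p)\,g(p_i),
\end{equation}
where $\lambda_{ji}$ does not depend on $g$, and $|\lambda_{ji}(p)|\le C$ for $|p|\le3$.

We first look at the scale $\tau^{11}$. Put
\[
b_0=\sum_iX(\tau^{11}p_i)+\tau^{66}e\in K.
\]
The forms $f_y$ have degree six and bounded coefficients, so (\ref{eq-Val}) gives $\la s_y,b_0\ra\le C\tau^{66}$. Apply (\ref{eq-Interp}) to $g(p)=T(\tau^{11}p)$. By (\ref{eq-Taylor}),
\[
\Bigl\|\tau^{11j}X_j(p)-\sum_i\lambda_{ji}(p)X(\tau^{11}p_i)\Bigr\|\le C\tau^{76}.
\]
Since $X$ takes values in $K$, it follows from (\ref{eq-Norm}) that
\begin{equation}\label{eq-Low}
\pm X_j(p)\preceq_KC\tau^{-11j}b_0,\qquad|p|\le3.
\end{equation}

Now we pass to the larger scale $\tau^6$. By (\ref{eq-Taylor}) and (\ref{eq-Low}),
\begin{align*}
0\preceq_K\tau^{-36}X(\tau^6p)&\preceq_KX_6(p)+\sum_{j=0}^5\tau^{6j-36}X_j(p)+C\tau^5e\\
&\preceq_KX_6(p)+C(\tau^{-61}b_0+\tau^5e).
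\end{align*}
Take the last term as $b_1$. This proves the first two statements.

Finally, (\ref{eq-Val}), (\ref{eq-Taylor}) and (\ref{eq-Norm}) give
\[
\tau^{-36}\la s_y,T(\tau^6p_i)\ra=f_y(p_i)+O(\tau^{12}+\tau^{30}+\tau^5).
\]
It remains to apply (\ref{eq-Interp}) with $j=6$ to $g(p)=\tau^{-36}\la s_y,T(\tau^6p)\ra-f_y(p)$.
\end{proof}

Write $p=(v,w)$. The part of $X_6(v,w)$ which is quadratic in $v$ equals $Y_w(vv^T)$, where $Y_w:\Sym^3\to\E$ is a linear map. As a function of $w$, it is a quartic form. Therefore (\ref{eq-Cube}) yields an \emph{exact} relation in the space $\E$:
\begin{equation}\label{eq-Rel}
\sum_{w\in W}\chi(w)Y_w=0.
\end{equation}
By Lemma \ref{lm-Lead}, all coefficients of the form $\la s_y,X_6\ra-f_y$ are $O(\tau^5)$. Since $R$ vanishes on $W$, formula (\ref{eq-f}) implies
\begin{equation}\label{eq-YVal}
\la s_y,Y_w(\Gamma)\ra=\tau\tr(Q_y(w)\Gamma)+O(\tau^2|\Gamma|),\qquad w\in W,\ \Gamma\in\Sym^3.
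\end{equation}

\begin{lemma}\label{lm-Y}
There is $b_2\in\inter K$ such that $\la s_y,b_2\ra\le C\tau^2$ for all $y$, and
\begin{equation}\label{eq-YPos}
Y_w(\Gamma)+(\tr\Gamma)\,b_2\in K,\qquad w\in W,\ \Gamma\succeq0.
\end{equation}
\end{lemma}

\begin{proof}
Let $|v|=1$ and $w\in W$, so that $|(\tau^{3/2}v,w)|\le3$. The coefficients of $X_6$ have norm at most $C/\tau$. Hence
\[
\tfrac12\bigl[X_6(\tau^{3/2}v,w)+X_6(-\tau^{3/2}v,w)\bigr]=X_6(0,w)+\tau^3Y_w(vv^T)+h,\qquad\|h\|\le C\tau^5.
\]
After adding $b_1$, the left-hand side belongs to $K$. The vectors $X_6(0,w')+b_1$, $w'\in W$, belong to $K$ too. Thus (\ref{eq-YPos}) holds for $\Gamma=vv^T$ with
\[
b_2=\tau^{-3}\sum_{w'\in W}\bigl(X_6(0,w')+b_1\bigr)+C\tau^2e.
\]
By linearity it holds for all $\Gamma\succeq0$. Since $f_y(0,w')=0$, Lemma \ref{lm-Lead} gives $\la s_y,b_2\ra\le C\tau^2$.
\end{proof}

So $\tau^{-1}Y_{w^*}$ maps the semidefinite lift of $\T_+$ almost into $K$. Relation (\ref{eq-Rel}) now shows that this map almost ignores the extra variable.

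\begin{lemma}\label{lm-Forget}
There is $b_3\in K$ such that $\pm Y_{w^*}(\Lambda)\preceq_Kb_3$ and $\la s_y,b_3\ra\le C\tau^{3/2}$ for all $y$.
\end{lemma}

\begin{proof}
Let $w\in W$, $w\ne w^*$. By construction, $Q_y(w)=\alpha(y)uu^T$ with $0\le\alpha(y)\le4$. Here $u$ is one of the unit vectors $\phi_j/\sqrt2$, and it does not depend on $y$. Note that $u^T\Lambda u=0$. Therefore, for $v=\beta u+v'$ with $v'\perp u$,
\[
|v^T\Lambda v|\le2|\beta||v'|+|v'|^2\le\tau^{1/2}\beta^2+2\tau^{-1/2}|v'|^2.
\]
In other words, $N_w\pm\Lambda\succeq0$ for $N_w=\tau^{1/2}uu^T+2\tau^{-1/2}(I-uu^T)$. By (\ref{eq-YPos}),
\[
\pm Y_w(\Lambda)\preceq_Kb(w),\qquad\text{where }b(w)=Y_w(N_w)+C\tau^{-1/2}b_2.
\]
In particular, $b(w)\in K$. Since $\tr(Q_y(w)N_w)\le4\tau^{1/2}$, estimate (\ref{eq-YVal}) and Lemma \ref{lm-Y} give $\la s_y,b(w)\ra\le C\tau^{3/2}$. In view of (\ref{eq-Rel}), we can take $b_3=\sum_{w\ne w^*}b(w)$.
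\end{proof}

\begin{proof}[Proof of Theorem \ref{th-Sec}]
Fix a linear map $q\mapsto\Gamma(q)$ from $\T$ to $\Sym^3$ with $\phi^T\Gamma(q)\phi=q$. For an absolute constant $C_1$, define
\[
Jq=\tau^{-1}\bigl[\,Y_{w^*}(\Gamma(q))+\bar q\,(3b_2+C_1b_3)\,\bigr].
\]
Let $q\in\T_+$, $q\ne0$. Then $q=\phi^T\Gamma\phi$ for some $\Gamma\succeq0$, and taking the mean value shows that $\tr\Gamma\le2\bar q$. We have $\Gamma(q)=\Gamma+\alpha\Lambda$, where $\alpha$ is a fixed linear function of $\Gamma$. Hence $|\alpha|\le C_1\bar q$ for a suitable $C_1$. By Lemmas \ref{lm-Y} and \ref{lm-Forget}, $\tau Jq\succeq_K\bar q\,b_2$. Thus $Jq\in\inter K$.

For arbitrary $q\in\T$ we have $\tr(Q_y(w^*)\Gamma(q))=q(y)$. By (\ref{eq-YVal}) and the bounds for $b_2$ and $b_3$,
\[
\la s_y,Jq\ra=q(y)+O(\sqrt\tau\,|q|_\infty).\qedhere
\]
\end{proof}

\section{Proofs of the lower bounds}\label{sc-Proofs}

\begin{theorem}\label{th-Fact}
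Let $\eps>0$ be smaller than a suitable absolute constant. If $\Phi$ has an $\eps$-factorization over $K$, then every $\nu$-normal barrier for $K$ with negative curvature has $\nu\ge\eps^{-\gamma/133}$.
\end{theorem}

\begin{proof}
Put $\tau=\eps^{1/66}$. If $\nu>1/\tau$, we are done. Otherwise, Theorems \ref{th-Sec} and \ref{th-Trig} give $\nu\ge\frac1{13}(C\eps^{1/132})^{-\gamma}$.
\end{proof}

It remains to produce factorizations from lifts.

\begin{lemma}\label{lm-Lift}
Let $\CC'=\pi(K\cap\LL)$, and let $\{u_i\}\subset\CC'$ and $\{g_j\}\subset(\CC')^*$ be finite sets. For every $\eps>0$ there are $a_i\in K$ and $s_j\in K^*$ with $|\la s_j,a_i\ra-\la g_j,u_i\ra|\le\eps$ for all $i,j$.
\end{lemma}

\begin{proof}
Choose $a_i\in K\cap\LL$ with $\pi a_i=u_i$. The functional $\pi^*g_j$ belongs to $(K\cap\LL)^*$, which is the closure of $K^*+\LL^\perp$. Approximate it by an element of this sum, and let $s_j$ be the summand from $K^*$.
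\end{proof}

\begin{proof}[Proof of Theorem \ref{th-Fixed}]
In this proof the constants in $O(\cdot)$ may depend on $\CC$ and on the norm. We can write $\Phi(x,z)=\la g(z),u(x)\ra$ with $u(x)\in\CC$ and $g(z)\in\CC^*$. For $\CC=M_{n,d}$, let $u(x)$ be the evaluation at $(x,0)$, and let $g(z)=\Phi(\cdot,z)$. For $\CC=P_{n,d}$, let $u(x)=\Phi(x,\cdot)$, and let $g(z)$ be the evaluation at $(z,0)$. Both maps are bounded on the cubes.

Each $u(x)$ is within $O(\eps)$ of a point of $\CC'$. Fix $g_0\in\inter\CC^*$. On the unit vectors of $\CC'$, the functional $g(z)$ is at least $-O(\eps)$. For small $\eps$, the functional $g_0$ is bounded below on these vectors by a positive constant. So we can move $g(z)$ into $(\CC')^*$ by adding $O(\eps)g_0$.

Now round $x$ and $z$ to finite grids of step $\eps$, and apply Lemma \ref{lm-Lift}. Every lift of $\CC'$ over $K$ gives an $O(\eps)$-factorization of $\Phi$ over $K$. By Theorem \ref{th-Fact}, the statement holds with $c=\gamma/134$.
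\end{proof}

For Theorem \ref{th-Cor} we need a short Boolean description of multiplication. We use the standard residue arithmetic.

\begin{lemma}\label{lm-Mult}
Let $L\ge2$, and let the integers $0\le k_1,k_2<2^L$ and $0\le k_3<2^{2L}$ be given by their binary digits. There is a system of linear equations with integer coefficients, in these digits and $O(L\ln L)$ further Boolean variables, which is solvable if and only if $k_3=k_1k_2$.
\end{lemma}

\begin{proof}
By Chebyshev's estimates, for a suitable $C$ the product $\Pi$ of the primes $p\le CL$ exceeds $2^{2L}$, and there are $O(L/\ln L)$ such primes. Let $E_p\in[0,\Pi)$ be congruent to $1$ modulo $p$ and to $0$ modulo the other primes. Introduce nonnegative integers $k_{i,p}$, $t_i$, $t'_p$, each with $O(\ln L)$ binary digits, and the equations
\[
k_i=\sum_pk_{i,p}E_p-t_i\Pi\quad(i=1,2,3),\qquad k_{1,p}k_{2,p}=k_{3,p}+t'_p\,p.
\]
They imply $k_3\equiv k_1k_2\pmod\Pi$, and hence $k_3=k_1k_2$. Conversely, if $k_3=k_1k_2$, then they are satisfied by the residues $k_{i,p}\in[0,p)$, with $0\le t_i\le\sum_pp$ and $0\le t'_p\le p$.

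Each product $k_{1,p}k_{2,p}$ is linear in $O(\ln^2L)$ products of two digits. A relation $\xi_3=\xi_1\xi_2$ between Boolean variables is expressed by $\xi_1+\xi_2=2\xi_3+\xi_4$ with one more Boolean variable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-Cor}]
The cone $\COR_N$ is a linear image of the orthant of dimension $2^N$, and $\COR_N^*$ is a section of this orthant. This gives the upper bounds.

Consider the grids in the two cubes whose coordinates are $2^{1-L}k_i-1$, with integers $0\le k_i<2^L$. Start with the grid for $x$. All monomials of degree at most six in $k_1,\dots,k_{33}$ can be computed by $O(1)$ multiplications of numbers with $O(L)$ digits. By Lemma \ref{lm-Mult}, there is an integer linear system in $\xi\in\{0,1\}^{N'}$, $N'=O(L\ln L)$, with the following properties:
\begin{itemize}
\item every solution $\xi$ encodes a grid point $x$, and every grid point $x$ is encoded by some solution $\xi(x)$;
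\item on the set of solutions, every polynomial in $x$ of degree at most six coincides with an affine function of $\xi$.
\end{itemize}
Choose $L\ge N/(C\ln N)$ so that $N'\le N$, and pad $\xi$ with free variables.

Let $D(\xi)$ be the sum of the squared residuals of the system. It is a quadratic function which vanishes on the solutions and is at least $1$ at the other Boolean points. For a grid point $z$, take the affine function representing $\Phi(\cdot,z)$. It is nonnegative on the solutions. Adding a large multiple of $D$, we obtain a quadratic function $g_z$ which is nonnegative on $\{0,1\}^N$. Thus
\[
g_z\in\COR_N^*,\qquad g_z(\xi(x))=\Phi(x,z).
\]
By Lemma \ref{lm-Lift} and rounding, every lift of $\COR_N$ over $K$ gives a $C2^{-L}$-factorization of $\Phi$ over $K$. Theorem \ref{th-Fact} now yields $\nu_-(\COR_N)\ge2^{cN/\ln N}$.

For the dual cone, we encode $z$ and its monomials of degree at most $14$ instead. This gives functions $g_x\in\COR_N^*$ with $g_x(\xi(z))=\Phi(x,z)$. We apply Lemma \ref{lm-Lift} to the points $g_x$ and the evaluations at $\xi(z)$, and conclude in the same way.
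\end{proof}

\section{The upper bound}\label{sc-Upper}

\begin{proof}[Proof of Theorem \ref{th-Upper}]
The gauge $|\cdot|_\Omega$ of $\Omega$ is convex and $1$-Lipschitz. Convolve it with the Gaussian density of covariance $\frac{\eps^2}{4n}I$, and add $\frac{\eps}{2n^2}|x|^2$. The resulting function $g$ satisfies $g\ge|\cdot|_\Omega$ everywhere and $g\le|\cdot|_\Omega+\eps$ on $nB$. Hence $\Omega'=\{g\le1\}$ lies between $(1-\eps)\Omega$ and $\Omega$. Moreover, for some $\kappa$ with $2n\le\kappa\le Cn^2/\eps^2$,
\[
\kappa^{-1}I\preceq\nabla^2g\preceq\kappa I,\qquad|\nabla^3g[h_1,h_2,h_3]|\le\kappa|h_1||h_2||h_3|.
\]
Let $K$ be the cone over $\Omega'$. Define
\[
p(t,x)=t-t\,g(x/t),\qquad F_1=-\ln p,\qquad F_0(t,x)=-\sum_{i=1}^n\ln(4n^2t^2-x_i^2).
\]

We first bound the violation of (\ref{eq-NC}) by $F_1$. By homogeneity, it is enough to consider a point $(1,x)$ with $x\in\inter\Omega'$ and a vector $u=(1,x+d)$ with $x+d\in\Omega'$. Write $h=(h_0,h_0x+k)$ and $H=\nabla^2g(x)$. Denoting directional derivatives by subscripts, we have
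\[
p_{hh}=-\la Hk,k\ra,\quad p_{hu}=-\la Hk,d\ra,\quad p_{hhu}=\la Hk,k\ra-\nabla^3g(x)[k,k,d]+2h_0\la Hk,d\ra.
\]
Further, $p_u=1-g(x)-\la\nabla g(x),d\ra$ is positive, and it is at least $g(x+d)-g(x)-\la\nabla g(x),d\ra$. Therefore
\begin{equation}\label{eq-Breg}
p_u\ge\frac{|d|^2}{2\kappa},\qquad\la Hd,d\ra\le2p_u+\tfrac13\kappa|d|^3\le2p_u(1+\kappa^2|d|).
\end{equation}
Direct differentiation gives
\[
-p\,\nabla^3F_1[h,h,u]=p_{hhu}+\la Hk,k\ra\frac{p_u}{p}+2\frac{p_h}{p}\la Hk,d\ra+2\Bigl(\frac{p_h}{p}\Bigr)^2p_u.
\]
The sum of the last two terms is at least $-\la Hk,d\ra^2/(2p_u)$. By (\ref{eq-Breg}), this is at least $-\la Hk,k\ra(1+\kappa^2|d|)$. Hence
\[
-p\,\nabla^3F_1[h,h,u]\ge\frac{|k|^2|d|^2}{2\kappa^2p}-2\kappa^3|k||d|\,(|k|+|h_0|)\ge-2\kappa^8p\,(|k|+|h_0|)^2.
\]
Thus $\nabla^3F_1[h,h,u]\le\kappa^C|h|^2$.

At the points $(1,x)$ and $u$, all linear forms $2nt\pm x_i$ take values in $[n,3n]$. So $\nabla^2F_0[h,h]\ge|h|^2/(9n^2)$ and $\nabla^3F_0[h,h,u]\le-2|h|^2/(27n^2)$. Consequently, for some $\beta\le\kappa^C$, the function $F_2=F_1+\beta F_0$ satisfies (\ref{eq-NC}) and
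\[
\nabla^2F_2[h,h]\ge|h|^2+(p_h/p)^2+\la Hk,k\ra/p.
\]

Put $F=4\kappa^2F_2$, and suppose that $\nabla^2F[h,h]\le1$. Then $|h_0|\le\frac12$, $|p_h|\le\frac12p$ and $\kappa|k|^2\le\frac14p$. The value of $p$ at $(1,x)+h$ is at least $p+p_h-\kappa|k|^2>0$. So this point belongs to $K$, which proves (\ref{eq-Dikin}) for $F$.

For $\xi\in\inter K$, we can now apply (\ref{eq-NC}) with $u=\|h\|_\xi\,\xi\pm h$. Logarithmic homogeneity gives $\nabla^3F(\xi)[h,h,\xi]=-2\|h\|_\xi^2$, and therefore $|\nabla^3F(\xi)[h,h,h]|\le2\|h\|_\xi^3$. Hence $F$ is a normal barrier with negative curvature. Its parameter is $4\kappa^2(1+2n\beta)\le(2n/\eps)^C$.
\end{proof}

\section{Discussion}\label{sc-Disc}

\subsection{Scope of the bounds}

The lower bounds use negative curvature only through (\ref{eq-Mon}). So they remain valid for all normal barriers with $\nabla^2F(x)K\subseteq K^*$. They concern the parameter $\nu$, and therefore the guarantee $O(\sqrt\nu\ln\frac1\eps)$ of path-following methods. They do not say that a particular run must be long.

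Theorem \ref{th-Upper} explains why the proof of Theorem \ref{th-Cor} works with numbers of exponential size. The semidefinite bounds of \cite{LRS} persist at coarse accuracy: for example, relaxations of polynomial size cannot beat the factor $\frac78$ for Max-3-SAT. No obstruction of this kind exists for negative curvature. A superpolynomial bound has to come from features of the polytope which are invisible at inverse-polynomial accuracy.

\subsection{Remaining questions}

We have not tried to optimize the numbers $33$, $300$ and $c$, and our value of $c$ is very small. In particular, Theorem \ref{th-Fixed} does not cover the smallest cases beyond Hilbert's list, such as sextics in two variables. Nor do we characterize the cones which admit a barrier with negative curvature, so that part of the problem in \cite{NT} is not settled here.

The factor $\ln N$ in Theorem \ref{th-Cor} comes only from the encoding of multiplication in Lemma \ref{lm-Mult}. This leaves one more question: \emph{is $\nu_-(\COR_N)$ at least $2^{cN}$ for some $c>0$?}

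\end{document}
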